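# Identifying Gaussian Graphical Regression Models from the Mean Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical regression lets a conditional independence network vary with covariates. Existing methods learn this network from second moments, which measurement error distorts. In the natural parametrization of Liu and Yu (2024), the network also enters the mean. We ask whether the mean alone determines it, and show that it generically does, up to one scale factor. The network is then identifiable under arbitrary conditionally centered measurement error, and a single direct effect on a single response can suffice. We give exact algebraic criteria, graphical criteria for sparse models, and a convex root-$n$ estimator. For $p$ responses, the number of binary covariates needed is $\log_2 p+\log_2\log_2 p+O(1)$. One continuous covariate already identifies the model, but with $q\le\log p$ of them the sample size required at the most favorable well-conditioned networks is $\exp\{\Theta(qp^{1/q})\}$.

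## 1 Introduction

In a Gaussian graphical model, the zeros of the precision matrix encode conditional independence. In applications such as expression quantitative trait locus (eQTL) studies, the responses $X\in\mathbb R^p$ come with covariates $U\in\mathbb R^q$ that may alter both their levels and their network. This suggests the model

$$X\mid U=u\sim N\big(\mu(u),\Omega(u)^{-1}\big),\qquad \Omega(u)=B_0+B(u),\qquad B(u)=\sum_{h=1}^q u_hB_h, \tag{1}$$

where all $B_h$ are symmetric and $B_1,\dots,B_q$ have zero diagonal. Zhang and Li (2023) take $\mu$ to be linear. Liu and Yu (2024) obtain jointly convex nodewise regressions by making the natural parameter linear instead:

$$\mu(u)=\Omega(u)^{-1}\Gamma u. \tag{2}$$

They interpret (2) as the propagation of direct effects $\Gamma u$ through the network. We ask whether this propagation can be inverted: **does the mean function determine the network?** The question matters because conditionally centered technical noise can make the observed covariance uninformative while leaving the mean intact.

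Earlier work on noisy responses restricts the noise. Loh and Wainwright (2012) need its covariance to be known or separately estimable. With unknown independent noise, even a tree is identified only up to an equivalence class (Katiyar et al., 2019). Closest in aim is Ni (2026), who identifies covariate-dependent graphs among latent factors from second moments. That model allows unknown loadings, but requires more measurements than factors and a constant diagonal noise covariance. Our setting has one measurement per node and leaves the noise covariance unrestricted.

Another line of work recovers a constant network from perturbations. There every node is perturbed and the targets are known (Hyttinen et al., 2012), for example by assigning each gene its own eQTL (Cai et al., 2013). In econometrics, nonlinearity is known to aid identification, provided the system has no additional "implied equations" (Fisher, 1966; Brown, 1983). Our analysis determines the implied equations of (2). To our knowledge, it gives the first identification of model (1) from first moments, and it uses no knowledge of the direct effects or their targets.

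Section 2 formulates the problem and Section 3 gives a convex estimator. Section 4 contains the results: identification criteria (Theorems 1–3), the number of covariates needed (Theorem 4), and the number of observations needed (Theorems 5 and 6). Section 5 gives examples. All proofs are in Appendix A.

We write $[m]=\{1,\dots,m\}$ and denote coordinate vectors by $e_h$. Unmarked logarithms are natural. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the free parameters, and hence almost everywhere.

## 2 Model Formulation and Mean Identifiability

### 2.1 Noisy Responses

Let $\mathcal U\subseteq[-1,1]^q$ be the support of $U$. Collect the parameters in the matrix $\vartheta=[B_0,B_1,\dots,B_q,\Gamma]$. Subject to symmetry and the zero diagonals, these matrices form a vector space $\mathcal P$ of dimension $(q+1)p(p+1)/2$. Call $\vartheta$ *admissible* if $\Omega(u)\succ0$ on $\mathcal U\cup\{0\}$. The true parameter is always assumed admissible.

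We observe $U$ and

$$Y=X+\xi,\qquad \mathbb E(\xi\mid U)=0. \tag{3}$$

The error may be correlated across responses and may depend on $X$ and $U$.

The law of $(U,Y)$ determines $\mu$ on $\mathcal U$. In general it determines nothing more. If two parameters share a mean, then independent Gaussian errors with covariance $tI-\Omega(u)^{-1}$, for large $t$, give $Y\mid U=u\sim N(\mu(u),tI)$ under both. In particular, the network is unidentifiable under (3) in the linear-mean model.

### 2.2 Parameters with the Same Mean

The parameters with the same mean as $\vartheta$ are the admissible elements of the linear space

$$\mathcal L(\vartheta)=\{\vartheta'\in\mathcal P:\ \Omega'(u)\mu(u)=\Gamma'u\ \text{ for all }u\in\mathcal U\}. \tag{4}$$

This space always contains the multiples of $\vartheta$. We call $\vartheta$ *mean-identifiable* if it contains nothing else. Since admissibility is an open condition, this is exactly identifiability up to scale under all errors (3). The competitors in (4) are never assumed sparse.

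The scale does not affect the graphs or the partial correlations. It also cancels from the nodewise regression coefficients estimated by Liu and Yu, who divide each row of $\vartheta$ by the corresponding diagonal entry of $B_0$.

## 3 Estimation

Fix the scale by $\operatorname{tr}B_0=p$. Let $\psi(u)$ list the $J=\binom{K+q}{q}$ monomials of degree at most $K$, and put

$$Z=(Y^\top,U_1Y^\top,\dots,U_qY^\top,-U^\top)^\top,\qquad T=\mathbb E\{Z\psi(U)^\top\}.$$

Since $\vartheta Z=\Omega(U)Y-\Gamma U$ has conditional mean zero, $\vartheta T=0$. Given $n$ independent observations, let $\hat T$ be the sample version of $T$ and solve

$$\hat\vartheta\in\arg\min\big\{\|\vartheta'\hat T\|_F^2:\ \vartheta'\in\mathcal P,\ \operatorname{tr}B_0'=p\big\}. \tag{5}$$

This is a generalized method of moments estimator (Hansen, 1982), and computing it is a linear least squares problem. Its accuracy is governed by

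$$\kappa=\min\big\{\|\Delta T\|_F:\ \Delta=[\Delta_0,\dots,\Delta_q,\Delta_\Gamma]\in\mathcal P,\ \operatorname{tr}\Delta_0=0,\ \|\Delta\|_F=1\big\}.$$

## 4 Theoretical Properties

### 4.1 Identification

**Assumption 1.** The support $\mathcal U$ has nonempty interior.

**Assumption 2.** The polynomial $\det\Omega(u)$ is nonconstant and irreducible over $\mathbb R$.

Theorem 3 will show that Assumption 2 is generic for nearly every connected sparsity pattern. Binary covariates are treated in Theorem 4.

**Theorem 1.** *Fix $\Omega$ and suppose Assumptions 1 and 2 hold. The following are equivalent.*

*(a) For every $\Gamma\ne0$, the parameter $\vartheta$ is mean-identifiable.*

*(b) For every $\Gamma\neq0$, the mean is nonlinear.*

*(c) The only $A\in\mathbb R^{p\times q}$ with $B(u)Au\equiv0$ is $A=0$.*

*They hold whenever $B(w)$ is nonsingular for some $w\in\mathbb R^q$.*

Part (a) includes matrices $\Gamma$ with one nonzero entry. Part (c) is a rank condition on an explicit linear system.

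In eQTL studies, few edges may depend on covariates while direct effects are plentiful. The next assumption allows the two to substitute for each other. Let $\mathcal Z=\{h\in[q]:B_h=0\}$, and let $\Gamma_{\mathcal Z}$ contain the corresponding columns of $\Gamma$. The set $\mathcal Z$ need not be known.

**Assumption 3.** The mean is nonlinear, and $[B(w),\Gamma_{\mathcal Z}]$ has rank $p$ for some $w\in\mathbb R^q$.

**Theorem 2.** *Under Assumptions 1–3, $\mathcal L(\vartheta)$ consists exactly of the parameters*

$$[\,cB_0+N,\ cB_1,\dots,cB_q,\ c\Gamma+NB_0^{-1}\Gamma\,],$$

*where $c\in\mathbb R$ and $N$ is symmetric with $NB_0^{-1}B_h=0$ for all $h\in[q]$. Hence the mean determines $B_1,\dots,B_q$ up to a common factor, and $\vartheta$ is mean-identifiable if and only if $[B_1,\dots,B_q]$ has rank $p$.*

### 4.2 Sparse Networks

A *pattern* consists of edge sets $E_0,\dots,E_q$ and a nonempty set of entries of $\Gamma$. Its free parameters are those entries, the diagonal of $B_0$, and the entries of each $B_h$ on $E_h$. Edges in $E_1\cup\dots\cup E_q$ are called *modulated*. Let $G$ be the graph on $[p]$ with edge set $E_0\cup\dots\cup E_q$.

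**Theorem 3.** *Suppose $G$ is connected, at least two edges are modulated, and at least two of $E_1,\dots,E_q$ are nonempty. Then $\det\Omega(u)$ is generically irreducible, even over $\mathbb C$.*

For $I\subseteq[p]$, let $\operatorname{ne}_h(I)$ be the set of nodes joined in $E_h$ to some node of $I$. It may intersect $I$.

**Corollary 1.** *In the setting of Theorem 3, suppose the nodes can be partitioned into modulated edges, odd cycles of modulated edges, and single nodes. Suppose the single nodes can be matched to distinct covariates $h$ that have $E_h=\emptyset$ and act directly on them. Then, generically, the mean determines $B_1,\dots,B_q$ up to a common factor, and $\vartheta$ is mean-identifiable if and only if*

$$\sum_{h=1}^q|\operatorname{ne}_h(I)|\ge|I|\quad\text{for all }I\subseteq[p]. \tag{6}$$

*If the partition has no single nodes, then for generic $\Omega$, mean identifiability holds for every $\Gamma\neq0$.*

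### 4.3 The Number of Covariates and Observations

We now return to the full parameter space $\mathcal P$.

**Theorem 4.** *(a) Under Assumption 1, a generic admissible parameter is mean-identifiable for all $p\ge3$ and $q\ge1$.*

*(b) Let $\mathcal U=\{0,1\}^q$ and $p\geq7$. If $2^q\ge(p+1)(q+1)$, a generic admissible parameter is mean-identifiable. If $2^q\le(p+1)(q+1)/2$, no parameter is.*

Part (b) leaves at most two values of $q$ undecided for each $p$.

**Theorem 5.** *If $\vartheta$ is mean-identifiable and $K\ge p+1$, then $\kappa>0$. For any $K$, suppose $\kappa>0$, $\operatorname{tr}B_0=p$, and $v=J(q+1)(1+\mathbb E\|Y\|_2^2)<\infty$. If $n\ge4v/(\delta\kappa^2)$, then with probability at least $1-\delta$,*

$$\|\hat\vartheta-\vartheta\|_F\le\frac{4\|\vartheta\|_F}{\kappa}\sqrt{\frac{v}{n\delta}}.$$

In fixed dimensions, thresholding $\hat\vartheta$ at $n^{-1/4}$ therefore recovers all supports with probability tending to one.

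Our last result gives the dependence on dimension. For $\phi>1$, let $\mathcal C(\phi)$ be the set of parameters with $\operatorname{tr}B_0=p$ such that $\phi^{-1}I\preceq\Omega(u)\preceq\phi I$ and $\|\Gamma u\|_2\le1$ on $[-1,1]^q$.

**Theorem 6.** *Let $U$ be uniform on $[-1,1]^q$, let $1\le q\le\log p$, and put $D=qp^{1/q}$.*

*(a) For every $\vartheta\in\mathcal C(\phi)$ there is $\vartheta'\in\mathcal C(2\phi)$ with $\|B_0'-B_0\|_F\ge1/(2\phi)$ and the following property. Under Gaussian errors for which $\operatorname{Cov}(Y\mid U)=2\phi I$, every test between $\vartheta$ and $\vartheta'$ has error probabilities summing to at least $3/4$ whenever $n\le ce^{cD}$. Here $c>0$ depends only on $\phi$.*

*(b) There are $\vartheta\in\mathcal C(50)$ and a degree $K\le20D$, depending only on $(p,q)$, for which the following holds with an absolute constant $C$. For every error (3) and $\varepsilon\in(0,1)$, we have $\|\hat\vartheta-\vartheta\|_F\le\varepsilon$ with probability at least $0.9$ whenever*

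$$n\ge e^{CD}(1+\mathbb E\|Y\|_2^2)/\varepsilon^2.$$

*Moreover, every admissible $\vartheta'$ with $\operatorname{tr}B_0'=p$ satisfies $\|\vartheta'-\vartheta\|_F\le e^{CD}\,\mathbb E\|\mu'(U)-\mu(U)\|_2$.*

### 4.4 Interpreting the Guarantees

For a constant network, the mean reveals only $B_0^{-1}\Gamma$ and stays in a subspace of dimension at most $q$. When covariates modulate edges, the mean is curved and can span all $p$ directions. As a rational function, it has poles where $\Omega(u)$ is singular, and its residues lie in the kernel of $\Omega(u)$. These kernels carry the information about the network.

The poles lie outside the covariate region, which explains the cost in Theorem 6. Polynomials in $q$ variables need degree of order $qp^{1/q}$ to span $p$ directions, and terms of that degree are exponentially small. Part (a) shows that every network in $\mathcal C(\phi)$ pays this cost. Part (b) shows that the exponent is sharp. Thus $q=o(\log p)$ always forces a superpolynomial sample size, whereas $q=\lfloor\log p\rfloor$ can permit a polynomial one.

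## 5 Examples

**A triangle and a path.** Let $p=q=3$ and $\mathcal U=[-1/3,1/3]^3$. Give $\Omega(u)$ unit diagonal and entries $\Omega_{12}=u_1$, $\Omega_{13}=u_2$, $\Omega_{23}=u_3$. Its determinant is quadratic in $u_3$, with leading coefficient $-1$ and nonsquare discriminant $4(1-u_1^2)(1-u_2^2)$, so it is irreducible. Since $B(\mathbf 1)$ is nonsingular, any $\Gamma\ne0$ reveals the whole model.

Now remove the third covariate and its edge. The determinant remains irreducible, but $\Gamma u=(0,u_2,-u_1)^\top$ gives $\mu(u)=\Gamma u$. Every constant network can reproduce this mean.

**Two stars.** The rank condition in Assumption 3 cannot be replaced by $\operatorname{rank}[B_1,\dots,B_q]=p$. Take nodes $0,1,2,0',1',2'$ and the single baseline edge $00'$. Let covariate $h\in\{1,2\}$ modulate the edges $0h$ and $0'h'$, with weights $\beta_h$ and $\beta_h'$. Let $\Gamma$ be supported on node $0$. Generically Assumption 2 holds, the mean is nonlinear, and $[B_1,B_2]$ has rank six.

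Let $N$ be the symmetric matrix of the quadratic form

$$\frac{x_1x_{2'}}{\beta_1\beta_2'}-\frac{x_2x_{1'}}{\beta_2\beta_1'}.$$

Then $B(u)NB(u)=0$ and $N\Gamma=0$. The matrix $\Omega(u)N\Omega(u)$ is therefore affine in $u$ and annihilates $\mu(u)$. It is nonzero and has zero diagonal, so $\vartheta$ is not mean-identifiable.

## 6 Discussion

The choice between a linear mean and a linear natural parameter changes what can be learned. Under the first, unrestricted measurement error erases the network. Under the second, the network generically survives. Our positive results use only the identity $\mathbb E(Y\mid U=u)=\Omega(u)^{-1}\Gamma u$, so they do not need Gaussianity. They do need this identity to hold exactly.

Three questions remain open. Theorem 6(b) concerns a constructed network, and we do not determine the size of $\kappa$ for a typical one. The graphical criteria require continuous covariates. Finally, we have no combinatorial classification of the patterns outside Corollary 1.

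## Appendix A. Proofs of Theoretical Results

### A.1 Technical Lemmas

The first two lemmas are quoted from the literature.

**Lemma 1** (Bertini–Noether; Fried and Jarden, 2008, Proposition 9.4.3). *If $F\in\mathbb C[z,u]$ is irreducible as a polynomial in $u$ over the algebraic closure of $\mathbb C(z)$, then $F(z,\cdot)$ is irreducible over $\mathbb C$ for generic $z$.*

**Lemma 2** (Catalisano et al., 2011, Theorem 4.1, with Terracini's lemma). *Let $q\ge5$ and $m(q+1)\le2^q$. The values and first partial derivatives at $m$ generic points of $\mathbb C^q$ are linearly independent functionals on the multi-affine polynomials, those of degree at most one in each variable.*

The next proof uses the classical idea of recovering a matrix pencil from its kernels along the determinantal hypersurface; see Beauville (2000).

**Lemma 3.** *Suppose Assumption 1 holds.*

*(i) The mean is linear if and only if $B(u)B_0^{-1}\Gamma u\equiv0$.*

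*(ii) Suppose also that Assumption 2 holds, the mean is nonlinear, and $\vartheta'\in\mathcal L(\vartheta)$. Then there are matrices $M_0,\dots,M_q$ such that, with $M_+(u)=\sum_{h\ge1}u_hM_h$,*

$$\Omega'(u)=\{M_0+M_+(u)\}\Omega(u),\qquad\Gamma'=M_0\Gamma,\qquad M_+(u)B(u)=0,\qquad M_+(u)\Gamma u=0. \tag{7}$$

*Proof.* By Assumption 1, identities on $\mathcal U$ are identities of rational functions. Part (i) follows by comparing degrees in $\Omega(u)Au=\Gamma u$.

For (ii), fix a real $w$. Simultaneous diagonalization of $B_0$ and $B(w)$ shows that $\Omega(tw)^{-1}$ stays bounded as $|t|\to\infty$. Hence $\mu$ and $\Omega'\Omega^{-1}$ grow at most linearly along each real line through the origin. If either is a polynomial, its degree is at most one. In particular, since $\mu(0)=0$ and $\mu$ is nonlinear, $\mu$ is not a polynomial.

Let $f=\det\Omega$ and $Q=\operatorname{adj}\Omega$, and work in the fraction field of the domain $\mathbb R[u]/(f)$. There $\Omega$ is singular, so $Q$ has rank at most one. Since $\mu=Q\Gamma u/f$ is not a polynomial, $Q\Gamma u$ is nonzero in this field and spans the column space of $Q$. But $\Omega'Q\Gamma u=f\Gamma'u$ vanishes in this field, so $\Omega'Q$ does too.

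Thus $\Omega'\Omega^{-1}=\Omega'Q/f$ is a polynomial matrix, necessarily of the form $M_0+M_+(u)$. It satisfies $\{M_0+M_+(u)\}\Gamma u=\Gamma'u$. Comparing homogeneous terms gives (7). ∎

**Lemma 4.** *Under Assumption 2, if $MB_0,\dots,MB_q$ are all symmetric, then there is $c\in\mathbb R$ with $MB_h=cB_h$ for all $h\in[q]$.*

*Proof.* Put $\tilde M=B_0^{-1/2}MB_0^{1/2}$ and $\tilde B(u)=B_0^{-1/2}B(u)B_0^{-1/2}$. Both matrices and their product are symmetric, so they commute. Hence $\det\{I+\tilde B(u)\}$ is the product of the corresponding determinants on the eigenspaces of $\tilde M$. By irreducibility, only one factor is nonconstant. Let $c$ be its eigenvalue. On each other eigenspace, $\tilde B(u)$ is symmetric and nilpotent, hence zero. Thus $\tilde M\tilde B(u)=c\tilde B(u)$. ∎

### A.2 Proof of Theorem 1

If $\mu(u)=Au$, then $[I,0,\dots,0,A]\in\mathcal L(\vartheta)$. This is not a multiple of $\vartheta$, because some $B_h$ with $h\ge1$ is nonzero. So (a) implies (b). Lemma 3(i) shows that (b) and (c) are equivalent.

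Assume (c), and take $\Gamma\neq0$ and $\vartheta'\in\mathcal L(\vartheta)$. By (7), each row of $M_+(u)$ is linear in $u$ and lies in the kernel of $B(u)$. Hence $M_+=0$ and $\vartheta'=M_0\vartheta$. Lemma 4 gives $(M_0-cI)B(u)=0$. Applying (c) to the rows of $u_1(M_0-cI)$ yields $M_0=cI$, which proves (a).

Finally, if some $B(w)$ is nonsingular, then $B(u)$ is nonsingular on a dense set, and (c) follows. ∎

### A.3 Proof of Theorem 2

Take $\vartheta'\in\mathcal L(\vartheta)$ and let $\gamma_h$ be the columns of $\Gamma$. By (7), for all $h,k\in[q]$,

$$M_hB_k+M_kB_h=0,\qquad M_h\gamma_k+M_k\gamma_h=0. \tag{8}$$

*Step 1: $M_h=0$ for $h\in\mathcal Z$.* For such $h$ we have $B_h'=M_hB_0$, so $S_h=B_0^{-1}M_h$ is symmetric. By (8), $S_hB_k=0$ for all $k\in[q]$. For $h,k,l\in\mathcal Z$, the array $t_{hkl}=\gamma_l^\top S_h\gamma_k$ is symmetric in $(k,l)$ and antisymmetric in $(h,k)$. It vanishes, because

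$$t_{hkl}=-t_{khl}=-t_{klh}=t_{lkh}=t_{lhk}=-t_{hlk}=-t_{hkl}.$$

The bilinear form $S_h$ thus vanishes on all pairs of columns of $[B(w),\Gamma_{\mathcal Z}]$. These columns span $\mathbb R^p$, so $M_h=0$.

*Step 2: the remaining coefficients.* Now (8) gives $M_k\Gamma_{\mathcal Z}=0$ for every $k\in[q]$. Hence $M_+(u)[B(u),\Gamma_{\mathcal Z}]=0$. The second factor has rank $p$ on a dense set, so $M_+=0$ and $\vartheta'=M_0\vartheta$. With $c$ from Lemma 4, the matrix $N=(M_0-cI)B_0$ has the stated properties.

Conversely, each listed parameter lies in $\mathcal P$ and equals $(cI+NB_0^{-1})\vartheta$, so it satisfies (4). Only $N=0$ is possible exactly when $[B_1,\dots,B_q]$ has rank $p$. ∎

### A.4 Proof of Theorem 3

Generic irreducibility has been proved for other graph-supported matrix families by Faust and Liu (2026) and Shapiro (2026). The argument in Step 1 is known; see, for example, Watanabe (2026, Section 6.3).

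Let $\mathcal S$ be a set of off-diagonal free parameters of $\Omega$, and set the others to zero. Let $\mathbb K_{\mathcal S}$ be the field of complex rational functions in $\mathcal S$ and the diagonal entries $d_1,\dots,d_p$. Put $P_{\mathcal S}(u)=\det\Omega(u)/\det B_0$. Call $\mathcal S$ *connected* if its edges form a connected graph on the nodes they touch. "Absolutely irreducible" will mean irreducible over the algebraic closure of $\mathbb K_{\mathcal S}$.

*Step 1: if $\mathcal S$ is connected and $P_{\mathcal S}$ is nonconstant, then $P_{\mathcal S}$ is irreducible over $\mathbb K_{\mathcal S}$.* Discard the untouched nodes, and regard $F=\det\Omega(u)$ as a polynomial in $u$ and all parameters. It has degree one in each $d_j$, and the coefficient of $\prod_jd_j$ is $1$. A factorization $F=F_1F_2$ therefore partitions the $d_j$, and we may normalize the top coefficient of each factor to $1$. A factor containing no $d_j$ is then constant.

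If both factors contain some $d_j$, there is an edge $jk$ with $d_j$ in $F_1$ and $d_k$ in $F_2$. The monomial omitting only $d_j$ has coefficient zero in $F$, and hence the corresponding coefficient of $F_1$ is zero. So the monomial omitting exactly $d_j$ and $d_k$ has coefficient zero in $F_1F_2$. Its coefficient in $F$ is $-\Omega_{jk}(u)^2\ne0$, a contradiction. Gauss's lemma completes the step.

*Step 2: an absolutely irreducible starting point.* Link two distinct modulated edges if they share a node or are joined by a path in $E_0$. Since $G$ is connected, these links connect all modulated edges. Some linked pair has one edge in $E_h$ and the other in $E_k$ with $h\ne k$ in $[q]$, since otherwise only one covariate would modulate edges. Taking a shortest connection, we obtain a simple path whose end edges lie in $E_h$ and $E_k$ and whose other edges lie in $E_0$. Let $\mathcal S_0$ consist of the corresponding parameters.

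Eliminate the two end nodes by Schur complements. After rescaling $u_h,u_k$ to $x,y$ over the algebraic closure,

$$P_{\mathcal S_0}=(1-x^2)(1-y^2)-\rho^2x^2y^2=(1-x^2)-\{1-(1-\rho^2)x^2\}y^2.$$

Here $\rho$ is the correlation under $B_0^{-1}$ between the inner nodes of the two end edges. It is nonzero, because these nodes either coincide or are the ends of the baseline path. The two coefficients of this quadratic in $y$ are coprime. Their ratio has a simple zero at $x=1$, so it is not a square. Hence $P_{\mathcal S_0}$ is absolutely irreducible.

*Step 3: adding one parameter.* Suppose $\mathcal S\supseteq\mathcal S_0$, the polynomial $P_{\mathcal S}$ is absolutely irreducible, and $\mathcal S'=\mathcal S\cup\{b\}$ is connected. Write $P_{\mathcal S'}=P_1\cdots P_m$ with absolutely irreducible factors satisfying $P_i(0)=1$. By Step 1 the factors are Galois conjugate, so they contain the same monomials.

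The parameter $b$ is absent from at least one of $B_h,B_k$, say $B_h$. Let $r>0$ be the generic rank of $B_h$ under $\mathcal S$. For real parameters with $B_0\succ0$, the degree of $\det(B_0+tB_h)$ equals $\operatorname{rank}B_h$. Thus $P_{\mathcal S}(te_h)$ and $P_{\mathcal S'}(te_h)$ both have degree $r$, and each $P_i(te_h)$ has degree $r/m$.

Extend the order of vanishing at $b=0$ to a valuation on the algebraic closure. The minimum valuation of a polynomial's coefficients is additive over products. It is zero for $P_{\mathcal S'}$, and at most zero for each $P_i$ since $P_i(0)=1$. So it is zero for each $P_i$, and we may reduce the factorization at $b=0$.

By absolute irreducibility, one reduced factor equals $P_{\mathcal S}$. Reduction cannot raise degrees, so $r\le r/m$ and $m=1$.

Since $G$ is connected, all remaining parameters can be added one at a time in this way. Lemma 1 finishes the proof. ∎

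### A.5 Proof of Corollary 1

Each part of Assumption 3 is a polynomial nonvanishing condition, so one example of each suffices. For the rank, set one parameter equal to $1$ on each edge and each direct effect in the given partition, and set the other entries of $B_1,\dots,B_q,\Gamma$ to zero. The adjacency matrices of an edge and of an odd cycle are nonsingular, so $[B(\mathbf 1),\Gamma_{\mathcal Z}]$ has rank $p$.

For nonlinearity, keep one direct effect, at a node $j$, and a shortest path from $j$ to a node $k$ of a modulated edge. This path uses only baseline edges. Keep one covariate parameter on that modulated edge as well. Then $(B_0^{-1})_{kj}\ne0$, so $B(u)B_0^{-1}\Gamma u\not\equiv0$.

By Theorems 2 and 3, it remains to show that (6) is equivalent to $[B_1,\dots,B_q]$ having generic rank $p$. The rows in $I$ have nonzero entries in at most $\sum_h|\operatorname{ne}_h(I)|$ columns, which gives necessity.

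Conversely, under (6), Hall's theorem matches each row $j$ to a distinct column $(h_j,k_j)$ with $jk_j\in E_{h_j}$. Draw an arrow $j\to k_j$ of color $h_j$. The arrows of one color form disjoint directed paths and cycles. Any other term of the same minor with the same monomial uses the same colored edges and has the same heads in each color. It can differ only by reversing cycles. A reversal changes the matching by the square of a cyclic permutation, which is even. Hence there is no cancellation and the minor is nonzero.

With no single nodes, $B(\mathbf 1)$ is generically nonsingular and Theorem 1 applies. ∎

### A.6 Proof of Theorem 4

*(a)* For $q\ge2$, apply Corollary 1 to complete graphs. For $q=1$, note that $\mathcal L(\vartheta)$ is the kernel of the map

$$\vartheta'\mapsto\Omega'(u)\operatorname{adj}\{\Omega(u)\}\Gamma u-\det\{\Omega(u)\}\Gamma'u,$$

whose coefficients are polynomial in $\vartheta$. One parameter with a one-dimensional kernel therefore suffices. Section A.8 constructs one with $\kappa>0$ for each $p\geq 3$.

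*(b)* The condition at $u=0$ is vacuous, so (4) imposes at most $p(2^q-1)$ equations. Identifiability requires $p(2^q-1)\ge\dim\mathcal P-1$, which implies $2^q>(p+1)(q+1)/2$.

For sufficiency, consider the condition

$$\text{the functions }u_h\mu_j(u)\text{ and }u_h,\quad h\in[q],\ j\in[p],\quad\text{are linearly independent on }\{0,1\}^q. \tag{9}$$

Given $\vartheta'\in\mathcal L(\vartheta)$, put $M=B_0'B_0^{-1}$. Then $\sum_hu_h(B_h'-MB_h)\mu(u)=(\Gamma'-M\Gamma)u$ on $\mathcal U$, so (9) gives $\vartheta'=M\vartheta$. Generically Assumption 2 holds and $B_1$ is nonsingular, and then Lemma 4 gives $M=cI$. After clearing denominators, (9) is a polynomial nonvanishing condition. We construct one parameter that satisfies it.

*Step 1: a point configuration.* Let $q_0$ be the least positive integer with $2^{q_0}\ge(p+1)(q_0+1)$. Since $p\ge7$, we have $6\le q_0\le\min(q,p-1)$. We may therefore choose real points $a_0,\dots,a_p\in\mathbb R^{q_0}$ that satisfy the conclusion of Lemma 2, with $a_0$ in the interior of the convex hull of the others. Translate so that $a_0=0$. Then $\sum_{i\ge1}\pi_ia_i=0$ for some $\pi_i>0$.

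Pad the points with zeros to place them in $\mathbb R^q$. The functionals $f\mapsto\partial_hf(a_i)$ remain independent on multi-affine polynomials. For $h>q_0$, this follows by testing on $x_hg(x_1,\dots,x_{q_0})$ and using the independence of the values $g(a_i)$.

*Step 2: the parameter.* Let $W=(\mathbf 1\mathbf 1^\top-2I)\operatorname{diag}(\sqrt{\pi_i})$, which is invertible. For small $s>0$, set

$$\Omega(u)=W\operatorname{diag}(1-sa_i^\top u)_{i=1}^pW^\top,\qquad\Gamma u=W(sa_i^\top u)_{i=1}^p.$$

The diagonal of $\Omega(u)$ is constant because $W_{ji}^2=\pi_i$. Also $(W^\top\mu)_i=(1-sa_i^\top u)^{-1}-1$. So (9) is equivalent to independence of the functions $u_h/(1-sa_i^\top u)$ for $h\in[q]$ and $0\le i\le p$.

Expand these functions in the basis $u^I=\prod_{k\in I}u_k$, using $u_k^2=u_k$. For $|I|=m\ge1$, the coefficient of $u^I$ is

$$s^{m-1}\big\{(m-1)!\,(\partial_hx^I)(a_i)+O(s)\big\}.$$

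After rescaling its rows, the coefficient matrix converges as $s\to0$ to the matrix of the functionals in Step 1. That matrix has independent columns, so (9) holds for small $s$. ∎

### A.7 Proof of Theorem 5

For $\Delta\in\mathcal P$, we can write $\mathbb E(\Delta Z\mid U=u)=P(u)/\det\Omega(u)$, where $P$ is a vector of polynomials of degree at most $p+1$. If $K\ge p+1$ and $\Delta T=0$, then $\mathbb E\{\|P(U)\|_2^2/\det\Omega(U)\}=0$. Thus $P=0$ on $\mathcal U$ and $\Delta\in\mathcal L(\vartheta)=\mathbb R\vartheta$. If also $\operatorname{tr}\Delta_0=0$, then $\Delta=0$. Hence $\kappa>0$.

Next, $\mathbb E\|\hat T-T\|_F^2\le v/n$. With probability at least $1-\delta$, we therefore have $t:=\|\hat T-T\|_F\le\sqrt{v/(n\delta)}\le\kappa/2$. On this event, optimality in (5) gives

$$\tfrac\kappa2\|\hat\vartheta-\vartheta\|_F\le\|(\hat\vartheta-\vartheta)\hat T\|_F\le2\|\vartheta\hat T\|_F\le2t\|\vartheta\|_F.\qquad∎$$

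### A.8 Proof of Theorem 6

Put $y=p^{1/q}\ge e$. Note that $p\ge3$ and $D\ge\log p$.

**Part (a).** Let $k=\lfloor D/6\rfloor$ and $z=1-2/y$. Since $-\log z\le4/y$, the number of monomials of degree at most $k$ is at most

$$\sum_\alpha z^{|\alpha|-k}=z^{-k}(1-z)^{-q}\le p\,(e^{2/3}/2)^q<p.$$

So some unit vector $a\in\mathbb R^p$ is orthogonal to all Taylor coefficients of $\mu$ of degree at most $k$.

Since $\Omega(\pm u)\succeq\phi^{-2}B_0$, we have $\|B_0^{-1/2}B(u)B_0^{-1/2}\|_{\rm op}\le\rho:=1-\phi^{-2}$ on the cube. The $m$th term of

$$\mu(u)=\sum_{m\ge0}\{-B_0^{-1}B(u)\}^mB_0^{-1}\Gamma u$$

has degree $m+1$ and norm at most $\phi\rho^m$. Therefore $|a^\top\mu(u)|\le\phi^3\rho^k$.

Obtain $\vartheta'$ by adding $aa^\top$ to $B_0$ and multiplying the whole parameter by $p/(p+1)$. Then $\vartheta'\in\mathcal C(2\phi)$, and

$$a^\top(B_0'-B_0)a=\frac{p-a^\top B_0a}{p+1}\ge\frac{p-1}{\phi(p+1)}\ge\frac1{2\phi}.$$

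Also $\mu'-\mu=-(\Omega+aa^\top)^{-1}aa^\top\mu$ has norm at most $\phi^4\rho^k$. With the errors of Section 2.1 and $t=2\phi$, the Kullback–Leibler divergence between the two samples is at most $n\phi^7\rho^{2k}/4$. For suitable $c=c(\phi)$, this is at most $1/8$ when $n\le ce^{cD}$. Pinsker's inequality then bounds the total variation distance by $1/4$.

**Part (b).** Put $L=\lceil y\rceil+2$, $K_0=q(4L+1)+1$ and $K=2K_0$. Then $D\le K_0\le10D$. Let $s=\tau/(qL)$, where $\tau\le1/2$ is an absolute constant chosen at the end.

Write $\lesssim$ for inequality up to a factor $C^{K_0}$, with $C$ absolute and independent of $\tau$. This absorbs any fixed power of $p$, $q$, $L$ and $J\le2^{K+q}$.

*Step 1: construction.* Choose a set $\mathcal A$ of $\lfloor p/2\rfloor-q$ points in $\{3,\dots,L\}^q$. It is nonempty if $q\ge2$. Let $\mathcal X$ consist of the points $\pm e_h$, the points $\pm a$ for $a\in\mathcal A$, and the point $2e_1$ if $p$ is odd. Index the coordinate vectors $\delta_a$ of $\mathbb R^p$ by these $p$ points.

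With $\omega=(100pqL)^{-1/2}$, let $V$ be the square matrix with the following rows:

- $\delta_{e_h}+\delta_{-e_h}$ and $\delta_{e_h}-\delta_{-e_h}$, for $h\in[q]$;
- $\delta_a+\delta_{-a}$ and $\delta_a-\sqrt{1+\omega^2}\,\delta_{-a}+\omega\sum_h\sqrt{a_h}\,\delta_{e_h}$, for $a\in\mathcal A$;
- $\delta_{2e_1}+\sqrt2\,\delta_{-e_1}$, if $p$ is odd.

At $\omega=0$, this matrix is block diagonal with squared singular values in $\{2,(5\pm\sqrt{17})/2\}$. The terms in $\omega$ change it by at most $0.1$ in Frobenius norm. Hence $W=\sqrt p\,V/\|V\|_F$ has singular values in $[1/5,5]$.

For $c\in\mathbb R^{\mathcal X}$, the diagonal entries of $V\operatorname{diag}(c_aa_h)_{a\in\mathcal X}V^\top$ that are not identically zero are

$$c_{e_h}-c_{-e_h},\qquad a_h(c_a-c_{-a}),\qquad a_h\{c_a-c_{-a}+\omega^2(c_{e_h}-c_{-a})\}\quad(a\in\mathcal A), \tag{10}$$

together with $2(c_{2e_1}-c_{-e_1})$ when $h=1$ and $p$ is odd. They vanish for constant $c$. Conversely, if all of them are at most $t$ in absolute value for every $h$, then $\max_{a,b}|c_a-c_b|\lesssim t$. Define

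$$\Omega(u)=W\operatorname{diag}(1-sa^\top u)_{a\in\mathcal X}W^\top,\qquad\Gamma u=\frac{u_1W\mathbf 1}{5\sqrt p}.$$

By (10), the diagonal of $\Omega(u)$ is constant. Since $|sa^\top u|\le\tau$, this parameter belongs to $\mathcal C(50)$.

*Step 2: from moments to Taylor coefficients.* Take $\Delta$ as in the definition of $\kappa$. Set $A_h=W^{-1}\Delta_hW^{-\top}$, and define $\ell_{ba}\in\mathbb R^q$ by

$$(\ell_{ba})_h=[A_h]_{ba}+sa_h[A_0]_{ba}. \tag{11}$$

Let $g_b^\top$ be the rows of $5\sqrt p\,W^{-1}\Delta_\Gamma$. The function $r(u)=5\sqrt p\,W^{-1}\mathbb E(\Delta Z\mid U=u)$ has coordinates

$$r_b(u)=u_1\sum_a[A_0]_{ba}-g_b^\top u+u_1\sum_a\frac{\ell_{ba}^\top u}{1-sa^\top u}. \tag{12}$$

Let $\eta$ be the largest absolute Taylor coefficient of degree at most $K$ among the $r_b$. On the cube, the terms of higher degree sum to $\lesssim\tau^{K-1}$.

The orthonormal Legendre polynomial of degree $m$ has coefficient $\ell_1$ norm at most $\sqrt{2m+1}\,3^m\le6^m$, by the three-term recurrence. Products of these polynomials form an orthonormal basis for the span of $\psi$. Thus $\|(\mathbb E\psi\psi^\top)^{-1}\|_{\rm op}\le J\,36^K$, and

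$$\eta\lesssim\|\Delta T\|_F+\tau^{K-1}. \tag{13}$$

*Step 3: Hermite interpolation.* Put $\zeta=\tau^{1-K_0}\eta$. We show that $\|\ell_{ba}\|_\infty\lesssim s\zeta$. Define the functional $\Lambda_b(f)=\sum_a\ell_{ba}^\top\nabla f(a)$. For $|\alpha|=k\ge1$, the coefficient of $u_1u^\alpha$ in (12) is

$$s^{k-1}\frac{(k-1)!}{\alpha!}\Lambda_b(x^\alpha).$$

If all $\alpha_m\le4L+1$, then $k\le K_0-1$ and $\alpha!\le(4L+1)^k$. Consequently

$$|\Lambda_b(x^\alpha)|\le\eta\,\tau^{1-k}kL^k\frac{\{q(4L+1)\}^k}{k!}\le K_0e^{K_0}\,\tau\zeta\,L^k. \tag{14}$$

For $a\in\mathcal X$ and $h\in[q]$, take

$$f(x)=(x_h-a_h)\prod_{m=1}^q\ \prod_{\substack{-L\le t\le L\\ t\ne a_m}}\Big(\frac{x_m-t}{a_m-t}\Big)^2,$$

where $t$ runs over integers. Its gradient is $e_h$ at $a$ and zero at the other points of $\mathcal X$, so $\Lambda_b(f)=(\ell_{ba})_h$. Its degree in each variable is at most $4L+1$.

The norm $\|f\|_L=\sum_\alpha|f_\alpha|L^{|\alpha|}$ is submultiplicative. For each $m$, the product over $t$ before squaring has norm at most

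$$\frac{(2L)^{2L}}{(L+a_m)!\,(L-a_m)!}\le\frac{(4L)^{2L}}{(2L)!}\le e^{4L}.$$

Thus $\|f\|_L\le2Le^{8qL}\lesssim1$. Now (14) gives $\|\ell_{ba}\|_\infty\lesssim\tau\zeta\lesssim s\zeta$.

*Step 4: symmetry and the diagonal.* Since each $A_h$ is symmetric, (11) gives

$$\ell_{ba}-\ell_{ab}=s(a-b)[A_0]_{ba}.$$

The points of $\mathcal X$ are distinct and integral, so the off-diagonal entries of $A_0$ are $\lesssim\zeta$. Put $c_a=[A_0]_{aa}$. By (11), for $h\ge1$,

$$\|A_h+s\operatorname{diag}(c_aa_h)\|_F\lesssim s\zeta.$$

The matrix $WA_hW^\top=\Delta_h$ has zero diagonal, so (10) yields $\max_{a,b}|c_a-c_b|\lesssim\zeta$. Since $\operatorname{tr}(WA_0W^\top)=0$ and $\operatorname{tr}(WW^\top)=p$, it follows that $|c_a|\lesssim\zeta$. Hence $\|A_h\|_F\lesssim\zeta$ for all $h\ge0$. The linear terms of (12) then give $\|g_b\|_2\lesssim\zeta$.

Combining these bounds with (13), there is an absolute $C_1\ge1$ such that

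$$1=\|\Delta\|_F\le C_1^{K_0}\tau^{1-K_0}\|\Delta T\|_F+(C_1\tau)^{K_0}.$$

Choosing $\tau=1/(2C_1)$ gives $\kappa\ge e^{-C_2D}$ for an absolute $C_2$. The sample size claim follows from Theorem 5.

Finally, an admissible $\vartheta'$ with $\operatorname{tr}B_0'=p$ has $\|\Omega'(u)\|_{\rm op}\le p$. Therefore

$$\kappa\|\vartheta'-\vartheta\|_F\le\|\vartheta'T\|_F=\big\|\mathbb E\{\Omega'(\mu-\mu')\psi^\top\}\big\|_F\le p\sqrt J\;\mathbb E\|\mu-\mu'\|_2,$$

which proves the last claim. ∎
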